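\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TT}{\mathsf{T}}

\title{\LARGE \bf The Exact Risk Threshold of Performative Scenario Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much risk must be conceded to solve, in few deployments, a convex chance-constrained problem whose uncertainty comes from unknown best-responding attackers. The output must have optimal cost up to $\alpha$. Under the distribution that it induces, it may violate the constraint by more than $\alpha$ with probability at most $\kappa$ times the prescribed level. For a fixed distribution, one deployment suffices for every $\kappa>1$. With attackers and $d$ decision variables, we prove a sharp threshold at $\kappa=\lceil d/2\rceil+1$. At or below it, every method needs $\Omega(\alpha^{-1/d})$ deployments, however many samples it draws. Above it, a model-free scenario scheme needs only $\alpha^{-o(1)}$ deployments, with no continuity or contraction assumption on the environment. The threshold is about half of the value $d+1$ suggested by Helly's theorem, and we reach it through a new centerpoint theorem for reweighted measures. We also determine the dependence on the dimension up to a logarithm in the exponent, and we find the critical error rate for convex search with an unreliable separation oracle.
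\end{abstract}

\section{Introduction}

A safety mechanism that faces attackers is tested on inputs chosen against it. A content filter, for example, sees the evasion attempts that its own deployment provokes, and a new filter provokes new ones. Zhu and Han~\cite{ZH} formulated this situation as a chance-constrained problem in which the law of the uncertainty depends on the decision. They proposed to treat the environment as a black box: deploy a decision, sample the response, and optimize again. Their aim is a counterpart of classical scenario theory~\cite{CC}, whose guarantees need no model of the distribution. This raises a basic question. What can any such method guarantee under the distribution induced by its own output, and after how many deployments?

Existing results do not answer it. For a fixed law, sampling and discarding approximates the chance-constrained optimum with an arbitrarily small increase in risk~\cite{LA,CG}. With feedback, the convergence theorem of~\cite{ZH} needs retraining to be a contraction, as do related results on performative prediction and conformal coverage~\cite{PZMH,MD}. The environment must then react weakly. Without contraction, computing a stable point is PPAD-hard~\cite{Ana}. Farina and Perdomo~\cite{FP1,FP2} allow arbitrary responses and find stable mixtures, in~\cite{FP2} with $\widetilde O(d\ln(1/\alpha))$ deployments at accuracy $\alpha$. That bound concerns convex losses, whereas a violation probability is nonconvex even for affine constraints. Learning against unknown perturbation sets has been studied for general hypothesis classes~\cite{MHS,SBM}. The closest method comes from search with wrong answers, where one queries a central point of the remaining candidates~\cite{EK}. Combined with Rado's centerpoint theorem~\cite{Rado}, this principle solves our problem when the risk may be inflated by a factor above $d+1$. Rado's constant is optimal, so $d+1$ is the natural guess for the threshold.

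We show that the threshold is instead $\lceil d/2\rceil+1$. A method need not make progress on all candidates at once. It may work on a small part of them, and some part always has a much deeper center than Rado's theorem provides. The limit of this strategy is set by the van Kampen--Flores theorem on one side and by the moment curve on the other, and the two sides agree in every dimension.

The paper makes three contributions.
\begin{itemize}
\item \textbf{A Reweighted Centerpoint Theorem:} Every subset of a ball with relative volume at least $e^{-L}$ can be reweighted, by a factor of at most $e^{o(L)}$, so that some point has halfspace depth close to $1/(\lceil d/2\rceil+1)$. This constant is optimal (Theorem~\ref{thm:center}).
\item \textbf{The Exact Threshold:} Against best-responding attackers, $\alpha^{-o(1)}$ deployments suffice if and only if the risk inflation $\kappa$ exceeds $\lceil d/2\rceil+1$. At accuracy $1/\mathrm{poly}(d)$, the number of deployments is exponential in $d/\kappa$, up to a factor $\ln d$ in the exponent (Theorems~\ref{thm:upper}--\ref{thm:main}).
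\item \textbf{Guardrails and Unreliable Cuts:} The lower bounds already hold for linear guardrails. The same methods show that $1/(\lceil d/2\rceil+1)$ is the critical error rate of a separation oracle in $\R^d$ (Theorem~\ref{thm:oracle}).
\end{itemize}

\section{Preliminaries and Problem Statement}

\subsection{Chance Constraints Against Best-Responding Attackers}

Let $B$ be the closed Euclidean unit ball of $\R^d$. Throughout,
\[
k:=\lceil d/2\rceil+1 .
\]
Deploying a decision $x\in X$ induces a law $\PP_x$ on a measurable space $\Xi$ of scenarios. Fix a cost $f$, a constraint function $g$, a threshold $\gamma$ and a level $\varepsilon\in(0,1)$. A scenario $\xi$ \emph{violates} $y$ if $g(y,\xi)>\gamma$. Write
\[
V_x(y):=\PP_x\big(g(y,\xi)>\gamma\big).
\]
We study the population problem of~\cite{ZH}:
\begin{equation}\label{eq:P}
f^\star:=\min_{y\in X} f(y)\quad\text{subject to}\quad V_y(y)\le\varepsilon .
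\end{equation}

\begin{assumption}[Regularity]\label{as:reg}
The set $X\subseteq B$ is nonempty, compact and convex. The functions $f$ and $g(\cdot,\xi)$ are convex and $1$-Lipschitz on $\R^d$, and $g$ is jointly measurable. The map $x\mapsto\PP_x$ is a Markov kernel.
\end{assumption}

The unit constants only fix the scale, and a convex Lipschitz function on $X$ extends to one on $\R^d$. We do not assume that $x\mapsto\PP_x$ is continuous.

\begin{assumption}[Best response]\label{as:br}
Problem~\eqref{eq:P} is feasible, and $V_x(y)\le V_y(y)$ for all $x,y\in X$.
\end{assumption}

In words, the attack aimed at $y$ works at least as well against $y$ as an attack aimed elsewhere. This holds when an agent maximizes the violation probability over a fixed, unknown family of laws. That is the agent model of~\cite[Sec.~IV]{ZH} with violation as the reward and no deviation cost.

It also holds for a \emph{strategic population}, in the spirit of~\cite{HMPW}. Here each user has a private menu of scenarios and submits one of them, choosing one that violates the deployed decision whenever the menu allows. If a user's submission against $x$ violates $y$, then so does that user's submission against $y$. Hence $V_x(y)\le V_y(y)$.

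\begin{proposition}[Optima and equilibria]\label{prop:basic}
Under Assumptions~\ref{as:reg} and~\ref{as:br}, problem~\eqref{eq:P} has an optimal solution $y^\star$, and $V_x(y^\star)\le\varepsilon$ for all $x\in X$. Every performative solution in the sense of~\cite{ZH}, that is, every $x^\star\in\arg\min\{f(y):y\in X,\ V_{x^\star}(y)\le\varepsilon\}$, is optimal for~\eqref{eq:P}.
\end{proposition}

\begin{proof}
Each $V_x$ is lower semicontinuous by Fatou's lemma. So is $y\mapsto V_y(y)=\sup_xV_x(y)$. The feasible set is therefore compact, which gives the first statement. A performative solution $x^\star$ is feasible for~\eqref{eq:P}, and $V_{x^\star}(y^\star)\le\varepsilon$ implies $f(x^\star)\le f(y^\star)$.
\end{proof}

\subsection{Approximate Solutions and Deployment Complexity}

From now on, $\kappa>1$, $\kappa\varepsilon<1$ and $0<\alpha\le1/4$.

\begin{definition}[Approximate solution]
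A point $\hat x\in X$ is a \emph{$(\kappa,\alpha)$-solution} if
\[
f(\hat x)\le f^\star+\alpha
\quad\text{and}\quad
\PP_{\hat x}\big(g(\hat x,\xi)>\gamma+\alpha\big)\le\kappa\varepsilon .
\]
\end{definition}

\begin{definition}[Deployment complexity]
A method knows $X,f,g,\gamma,\varepsilon$, but not the laws $\PP_x$. In each of at most $T$ rounds it chooses $x_t\in X$, adaptively and possibly at random, and receives $N$ independent samples from $\PP_{x_t}$. It then outputs a point of $X$. Let $\TT(\kappa,\alpha)$ be the least $T$ for which some method, with some finite $N$, outputs a $(\kappa,\alpha)$-solution with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:reg} and~\ref{as:br}. The dependence on $d$ and $\varepsilon$ is suppressed.
\end{definition}

If $\PP_x$ is known not to depend on $x$, one deployment suffices for every $\kappa>1$, because one large sample estimates the risks of all points of an $\alpha$-net. The lower bounds below are thus caused entirely by the feedback.

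\section{Deep Points \& Scenario Schemes}

\subsection{Reweighted Centerpoints}

\begin{definition}[Deep point]
Let $S\subset\R^d$ have finite positive volume, and let $p,\delta\in(0,1]$. A point $z\in\R^d$ is \emph{$(p,\delta)$-deep} for $S$ if some probability measure $\nu$ on $S$ satisfies
\begin{enumerate}
\item[(i)] $\nu(H)\ge p$ for every closed halfspace $H\ni z$;
\item[(ii)] $\vol(A)\ge\delta\,\nu(A)\vol(S)$ for every measurable $A\subseteq S$.
\end{enumerate}
We call a measurable set $S$ \emph{$L$-thick} if $S\subseteq2B$ and $\vol(S)\ge e^{-L}\vol(2B)$.
\end{definition}

Deepness is invariant under invertible affine maps. Rado's theorem~\cite{Rado} states that a $(1/(d+1),1)$-deep point always exists. We will raise $p$ almost to $1/k$ while keeping $\delta=e^{-o(L)}$.

We first pass to a part of $S$ that does not concentrate on small convex sets. This is a convex version of the two-ends reduction from harmonic analysis~\cite{Wolff}.

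\begin{proposition}[Localization]\label{prop:zoom}
Let $S$ be $L$-thick and $0<c\le1/2$. There is a convex body $K$ with $\vol(S\cap K)\ge e^{-2cL}\vol(S)$ such that the uniform law $\mu$ on $S\cap K$ satisfies
\begin{equation}\label{eq:frost}
\mu(K')\le\big(\vol(K')/\vol(K)\big)^c
\end{equation}
for every compact convex $K'\subseteq K$. The centroid of $K$ is $(c/3,e^{-2cL})$-deep for $S$.
\end{proposition}

\begin{proof}
Consider the ratio $\vol(S\cap K)/\vol(K)^c$ for convex bodies $K\subseteq2B$. It is at most $\vol(K)^{1-c}$, so it extends by zero to a Hausdorff-continuous function on all nonempty compact convex subsets of $2B$. By Blaschke's selection theorem it has a maximizer $K$, and maximality gives~\eqref{eq:frost}.

Put $\theta=\vol(S\cap K)/\vol(S)$. Comparing $K$ with $2B$ yields
\[
\theta\ge\big(\vol(K)/\vol(2B)\big)^c\ge(\theta e^{-L})^c .
\]
Hence $\theta\ge e^{-cL/(1-c)}\ge e^{-2cL}$.

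By Gr\"unbaum's inequality~\cite{Gru}, a closed halfspace $H$ containing the centroid of $K$ has $\vol(K\setminus H)\le(1-1/e)\vol(K)$. Then~\eqref{eq:frost} gives $\mu(H)\ge1-(1-1/e)^c\ge c/e\ge c/3$. Take $\nu=\mu$.
\end{proof}

By John's theorem, an affine change of coordinates gives $d^{-1}B\subseteq K\subseteq B$. In these coordinates, \eqref{eq:frost} implies that for every hyperplane $F$ and every $w>0$,
\begin{equation}\label{eq:slab}
\mu\{u:\operatorname{dist}(u,F)\le w\}\le(C_0w)^c ,
\end{equation}
where $C_0\ge1$ depends only on $d$.

We next use the van Kampen--Flores theorem~\cite{vK}, \cite[Ch.~5]{Mat}. It states that every continuous map from the join of $k$ three-point sets to $\R^{2k-2}$ sends two points with disjoint supports to the same point. Suppose that $d=2k-2$, and take $k$ disjoint triples in $\R^d$ such that any $d+1$ of the $3k$ points are affinely independent. Apply the theorem to the induced map that is affine on each face. An affine dependence among these points involves at least $d+2=2k$ of them, so both supports contain a point of every triple. Thus there are distinct points $a_i,b_i$ in the $i$th triple, and positive probability vectors $\lambda,\lambda'$, with
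\begin{equation}\label{eq:cross}
\sum_{i=1}^k\lambda_ia_i=\sum_{i=1}^k\lambda'_ib_i .
\end{equation}
The use of colored intersection theorems to select points goes back to~\cite{BFL}. The next statement is similar in form to Pach's selection theorem~\cite{Pach}. Its useful feature is that it holds for every average of the first $k$ sets, which allows it to be iterated.

\begin{proposition}[One level of crossing]\label{prop:level}
Let $d$ be even, and let $\mu$ be a probability measure on $B$ satisfying~\eqref{eq:slab} with $0<c\le1/2$. Let $0<m\le1/2$, and let $U_1,\dots,U_k\subseteq B$ each have measure at least $m$. Then there are subsets $U_i',W_i\subseteq U_i$, each of measure at least $m^{C_1/c}$, with the following property. If
\[
z\in\tfrac1k(U_1'+\dots+U_k'),
\]
then every closed halfspace containing $z$ contains one of the sets $U_1',\dots,U_k',W_1,\dots,W_k$. Here $C_1\ge1$ depends only on $d$.
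\end{proposition}

\begin{proof}
Note that $d=2k-2$. Define
\[
w=\frac1{C_0}\Big(\frac m{4\cdot8^k}\Big)^{1/c},\quad
\sigma=\frac{w^d}{(2d+2)^{d/2}},\quad
\rho=\frac{\sigma^2}{4k^3}.
\]
Partition $B$ into at most $(3\sqrt d/\rho)^d$ cells of diameter at most $\rho$. Call a cell $Q$ \emph{heavy for $i$} if
\[
\mu(Q\cap U_i)\ge m':=\frac m2\Big(\frac\rho{3\sqrt d}\Big)^d .
\]
The points of $U_i$ in cells that are heavy for $i$ have measure at least $m/2$. Since $m\le1/2$ and $c\le1/2$, we have $m'\ge m^{C_1/c}$ for a suitable $C_1=C_1(d)$.

\emph{Choice of the sets.} For each $i$, choose three points of $U_i$ in cells that are heavy for $i$. Choose the $3k$ points one at a time, each at distance more than $w$ from the affine hull of every set of at most $d$ earlier points. This is possible because, by~\eqref{eq:slab}, the excluded region has measure at most $8^k(C_0w)^c=m/4$.

Take any $d+1$ of the chosen points $u$, and form the square matrix with rows $(u,1)$. Its absolute determinant is a product of $d$ successive distances to affine hulls, so it is at least $w^d$. Its operator norm is at most $\sqrt{2d+2}$. Therefore
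\begin{equation}\label{eq:sv}
\text{its least singular value is at least }\sigma .
\end{equation}
In particular, we obtain points $a_i,b_i\in U_i$ satisfying~\eqref{eq:cross}. Let $U_i'$ and $W_i$ be the intersections of $U_i$ with the cells of $a_i$ and $b_i$, respectively. They have measure at least $m'$.

By~\eqref{eq:cross}, the vector $\lambda_i'(b_i,1)$ is a linear combination of the other $2k-1=d+1$ vectors $(a_j,1)$ and $(b_j,1)$. The coefficient vector has norm at least $\|\lambda\|\ge1/\sqrt k$. So~\eqref{eq:sv} gives $\sqrt2\,\lambda_i'\ge\sigma/\sqrt k$, and hence
\begin{equation}\label{eq:weights}
\lambda_i'\ge\sigma/k\qquad(1\le i\le k).
\end{equation}

\emph{The halfspace property.} Let $h$ be an affine function with unit gradient and $h(z)\ge0$. Suppose that $\{h\ge0\}$ contains none of the $2k$ sets. The cells have diameter at most $\rho$, so $\varphi:=\rho-h$ is positive at all $a_i$ and $b_i$. The point $z$ is within $\rho$ of the mean of the $a_i$, so $\sum_i\varphi(a_i)\le2k\rho$. By~\eqref{eq:cross},
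\[
\sum_i\lambda_i'\varphi(b_i)=\sum_i\lambda_i\varphi(a_i)\le2k\rho .
\]
With~\eqref{eq:weights} and $\sigma\le1$, this shows that $0<\varphi\le2k^2\rho/\sigma$ at all $2k$ points. The coefficient vector of $\varphi$ has norm at least one. Applying~\eqref{eq:sv} to $d+1$ of the points gives
\[
\sigma\le\sqrt{2k-1}\,\frac{2k^2\rho}\sigma\le\frac{2k^3\rho}\sigma=\frac\sigma2 ,
\]
a contradiction.
\end{proof}

\begin{theorem}[Reweighted centerpoint theorem]\label{thm:center}
For all integers $d,J\ge1$ there is a constant $C$ such that, for every $L\ge1$, every $L$-thick set $S\subset\R^d$ has a $(p,\delta)$-deep point with
\[
p=\frac J{J+1}\cdot\frac1k,\qquad
\delta=\exp\big(-CL^{J/(J+1)}\big).
\]
\end{theorem}

\begin{proof}
First let $d$ be even. Apply Proposition~\ref{prop:zoom} with $c=\frac12L^{-1/(J+1)}$, and change coordinates so that~\eqref{eq:slab} holds. Start from $U_i^0=S\cap K$ and $m=1/2$, and apply Proposition~\ref{prop:level} $J$ times. Step $j$ produces sets $U_i^j,W_i^j\subseteq U_i^{j-1}$ of measure at least
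\[
m_j:=2^{-(C_1/c)^j}.
\]
Set $W_i^{J+1}:=U_i^J$, and choose any $z\in\frac1k\sum_iU_i^J$. By nesting, $z\in\frac1k\sum_iU_i^j$ for every $j\le J$.

Let $H$ be a closed halfspace containing $z$. Say that $H$ \emph{misses level $j$} if it contains none of $W_1^j,\dots,W_k^j$. If $H$ misses a level $j\le J$, then by Proposition~\ref{prop:level} it contains some $U_i^j$. It then contains $W_i^l$ for all $l>j$. Hence $H$ misses at most one of the $J+1$ levels.

Let $\nu$ be the average of the $k(J+1)$ conditional laws $\mu(\cdot\mid W_i^j)$. We have shown that $\nu(H)\ge J/(k(J+1))$. Also $\nu\le\mu/m_J$, so $z$ is $(p,e^{-2cL}m_J)$-deep for $S$. Finally,
\[
2cL+\ln(1/m_J)\le\big(1+(2C_1)^J\big)L^{J/(J+1)} .
\]

For odd $d$, the value of $k$ is the same in dimensions $d$ and $d+1$. The set $S'=\frac12(S\times[-1,1])$ is $(L+O_d(1))$-thick in $\R^{d+1}$. Take a deep point of $S'$, and push it and its measure forward by $u\mapsto2(u_1,\dots,u_d)$. This map sends the uniform law on $S'$ to the uniform law on $S$, and preimages of halfspaces are halfspaces. Both conditions of deepness are therefore preserved.
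\end{proof}

\subsection{Scenario-Based Elimination}

We now turn deep points into a method. It maintains a set of candidates and, after each unsafe deployment, removes those violated by too many of the sampled scenarios. Put
\[
r=\alpha/2,\qquad L=d\ln(4/\alpha),
\]
so that $\vol(rB)=e^{-L}\vol(2B)$.

\begin{definition}[Elimination scheme]
Fix $p,\delta,\eta$ and $N$, and set $S_0=X+rB$. For $t=0,1,\dots$, while $\vol(S_t)\ge\vol(rB)$, do the following.
\begin{enumerate}
\item Choose a $(p,\delta)$-deep point $z_t$ of $S_t$. Deploy its projection $x_t$ onto $X$ and draw $N$ scenarios. Let $\widehat V_t(y,s)$ be the fraction of them with $g(y,\xi)>\gamma+s$.
\item If $\widehat V_t(x_t,\alpha)\le(1-\eta)\kappa\varepsilon$, \emph{accept} $x_t$ and set
\[
S_{t+1}=\{y\in S_t:f(y)<f(z_t)\}.
\]
\item Otherwise \emph{reject} $x_t$ and set
\[
S_{t+1}=\{y\in S_t:\widehat V_t(y,r)\le(1+\eta)\varepsilon\}.
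\]
\end{enumerate}
Return an accepted decision of least cost, or any point of $X$ if there is none.
\end{definition}

For measurability, take $z_t$ to be the lexicographically least deep point. This is a Borel choice because, by weak compactness of bounded densities, deepness for $L$-thick sets is a closed condition on $(\mathbf 1_S,z)\in L^1(2B)\times2B$.

\begin{proposition}[Finite-sample guarantee]\label{prop:scheme}
Let Assumptions~\ref{as:reg} and~\ref{as:br} hold. Suppose that every $L$-thick set has a $(p,\delta)$-deep point, and that $p\kappa\ge1+8\eta$ with $0<\eta\le1/8$. For $\beta\in(0,1)$, let
\[
T=\Big\lfloor\frac L{\eta p\delta}\Big\rfloor+1,\qquad
N=\Big\lceil\frac{3\ln(2T/\beta)}{\eta^2\varepsilon}\Big\rceil .
\]
Then the scheme makes at most $T$ deployments and returns a $(\kappa,\alpha)$-solution with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
\emph{Progress.} While the scheme runs, $S_t$ is $L$-thick. Let $\nu$ witness the depth of $z_t$. No halfspace separates $z_t$ from $S_t$, so $z_t\in X+rB$ and $\|z_t-x_t\|\le r$. For any convex function $\psi$ on $\R^d$, the set $\{\psi\ge\psi(z_t)\}$ contains a closed halfspace through $z_t$. It therefore has $\nu$-measure at least $p$.

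Taking $\psi=f$ shows that an acceptance removes $\nu$-measure at least $p$. In a rejection, let $I$ index the scenarios with $g(x_t,\xi)>\gamma+2r$, so that $|I|>(1-\eta)\kappa\varepsilon N$. Each of them has $g(z_t,\xi)>\gamma+r$. Let $\ell(y)$ be the fraction of these scenarios with $g(y,\xi)>\gamma+r$. Taking $\psi=g(\cdot,\xi)$ and averaging over $I$ gives $\int\ell\,d\nu\ge p$. Every $y\in S_{t+1}$ satisfies
\[
\ell(y)\le\frac{1+\eta}{(1-\eta)\kappa}\le(1-\eta)p ,
\]
because $(1-\eta)^2(1+8\eta)\ge1+\eta$. Since $\ell\le1$, the removed set has $\nu$-measure at least $\eta p$.

In both cases $\vol(S_{t+1})\le(1-\eta p\delta)\vol(S_t)$. Hence the scheme stops within $T$ rounds.

\emph{Correctness.} Condition on the history before the samples of round $t$. We have $V_{x_t}(y^\star)\le\varepsilon$ by Proposition~\ref{prop:basic}. By the multiplicative Chernoff bounds, each of the following events has probability at most $e^{-\eta^2\varepsilon N/3}$:
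\begin{itemize}
\item $\widehat V_t(y^\star,0)>(1+\eta)\varepsilon$;
\item $x_t$ is accepted although $\PP_{x_t}(g(x_t,\xi)>\gamma+\alpha)>\kappa\varepsilon$.
\end{itemize}
With probability at least $1-\beta$, neither occurs in any round. Assume this.

Every $y\in y^\star+rB$ has $\widehat V_t(y,r)\le\widehat V_t(y^\star,0)$, so no rejection removes it. This ball lies in $S_0$, and the final set has smaller volume than the ball. Thus some $y\in y^\star+rB$ is removed by an acceptance. In that round,
\[
f(x_t)\le f(z_t)+r\le f(y)+r\le f^\star+\alpha .
\]
The output costs no more than $x_t$. Being accepted, it also satisfies the risk bound.
\end{proof}

The proof used only that $V_x(y^\star)\le\varepsilon$ for all $x$. For an arbitrary environment, the scheme therefore competes with any decision that is feasible under every induced law.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $L=d\ln(4/\alpha)$.
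\begin{enumerate}
\item[(i)] If $\kappa>(1+1/J)k$ for an integer $J\ge1$, then
\[
\TT(\kappa,\alpha)\le\exp\big(C\,(\ln(1/\alpha))^{J/(J+1)}\big),
\]
where $C$ depends only on $d,\kappa,J$.
\item[(ii)] If $\kappa\ge(1+8\eta)(d+1)$ with $0<\eta\le1/8$, then $\TT(\kappa,\alpha)\le1+(d+1)L/\eta$.
\item[(iii)] For every $\kappa>1$, $\TT(\kappa,\alpha)\le1+4\kappa L\,(4/\alpha)^{12d/\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), combine Proposition~\ref{prop:scheme} with Theorem~\ref{thm:center}, taking $\eta=\min\{1,p\kappa-1\}/8$. For (ii), use Rado's theorem instead. For (iii) with $\kappa\ge12$, use the centroid in Proposition~\ref{prop:zoom} with $c=6/\kappa$. Then $p=2/\kappa$, $\delta=e^{-12L/\kappa}$ and $\eta=1/8$.

For (iii) with $\kappa<12$, deploy every point of an $\alpha$-net of $X$ of size at most $(3/\alpha)^d$. A net point $x$ within $\alpha$ of $y^\star$ has $f(x)\le f^\star+\alpha$ and $\PP_x(g(x,\xi)>\gamma+\alpha)\le V_x(y^\star)\le\varepsilon$. For large $N$, the samples distinguish risk at most $\varepsilon$ from risk above $\kappa\varepsilon$ at all net points. Return the cheapest point that passes this test.
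\end{proof}

Part (ii) is the standard centerpoint argument and is included for comparison. In (i) and (ii), the number of samples per deployment is logarithmic in the number of deployments.

\section{Game-Theoretic Lower Bounds}

In this section $X=B$, the scenarios are the affine $1$-Lipschitz functions $\xi:\R^d\to\R$, and $g(x,\xi)=\gamma+\xi(x)$. The cost is any $f$ allowed by Assumption~\ref{as:reg}.

\subsection{A Population That Hides a Feasible Decision}

The hard environments contain a few strong attackers and a larger group of weak ones. A hidden decision stops all the weak attackers. The samples do not show which group produced them.

\begin{proposition}[Hiding]\label{prop:hide}
Let $Y$ be a random point of $B$, and let $\theta>0$. Suppose that for each $x\in B$ there is a finitely supported law $Q_x$ on scenarios such that
\begin{enumerate}
\item[(a)] $\xi(x)>\alpha$ for all $\xi$ in the support of $Q_x$;
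\item[(b)] $\Pr_Y\big[\,Q_x\{\xi:\xi(Y)>0\}>1/\kappa\,\big]\le\theta$.
\end{enumerate}
Then $\TT(\kappa,\alpha)\ge1/(2\theta)-1$. This holds even if the environment is known to be a strategic population with three types of users and finite menus.
\end{proposition}

\begin{proof}
For a fixed law, (a) is an open condition on $x$, and (b) does not involve $x$. By compactness we may assume that $x\mapsto Q_x$ is Borel and takes finitely many values. Let $\Xi_0$ be the union of their supports and the harmless scenario $\xi_0\equiv-1$. Let $Q^0$ be the point mass at $\xi_0$. Say that $x$ \emph{exposes} $y$ if $Q_x\{\xi(y)>0\}>1/\kappa$.

Fix $0<\zeta<1-\kappa\varepsilon$. For each $y\in B$, define a population as follows.
\begin{itemize}
\item Strong users have mass $\varepsilon$ and menu $\Xi_0$.
\item Weak users have mass $(\kappa-1)\varepsilon+\zeta$ and menu $\{\xi\in\Xi_0:\xi(y)\le0\}$.
\item The remaining users have menu $\{\xi_0\}$.
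\end{itemize}
If $x$ does not expose $y$, let the submissions have the law
\[
\PP_x^y=\kappa\varepsilon\,Q_x+\zeta\,Q_x(\cdot\mid\xi(y)\le0)+(1-\kappa\varepsilon-\zeta)\,Q^0 .
\]
The conditional law exists because $\kappa>1$. The first two terms have total mass $\kappa\varepsilon+\zeta$ and consist of scenarios that violate $x$. They put mass at most $\varepsilon$ outside the weak menu. They can therefore be divided among the strong and weak users as best responses. If $x$ exposes $y$, let each user submit the first scenario on its menu that violates $x$, in a fixed order of $\Xi_0$, or $\xi_0$ if there is none.

This is a strategic population. Only strong users can violate $y$, so $y$ is feasible and Assumption~\ref{as:br} holds. If $x$ does not expose $y$, then (a) gives $\PP_x^y(\xi(x)>\alpha)=\kappa\varepsilon+\zeta$. Thus every $(\kappa,\alpha)$-solution exposes $y$.

Take a method with $T$ deployments and $N$ samples per deployment. Run it against the reference environment
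\[
\PP_x^{\mathrm{ref}}=\kappa\varepsilon\,Q_x+(1-\kappa\varepsilon)\,Q^0 .
\]
This run is independent of $Y$. By (b), the probability that one of its deployments or its output exposes $Y$ is at most $(T+1)\theta$. When $x$ does not expose $Y$, the laws $\PP_x^Y$ and $\PP_x^{\mathrm{ref}}$ are within $\zeta$ in total variation. Couple the two runs sample by sample, with the same internal randomness. It follows that the output against $\PP^Y$ exposes $Y$ with probability at most
\[
(T+1)\theta+TN\zeta .
\]
If the method succeeds on every instance, this is at least $2/3$ for every $\zeta$. Let $\zeta\to0$.
\end{proof}

\subsection{Attacks from the Moment Curve}

We hide the decision on the curve
\[
y(\tau)=d^{-1/2}(\tau,\tau^2,\dots,\tau^d)\in B,\qquad\tau\in[0,1].
\]
For a real polynomial $\pi(\tau)=\sum_{j=0}^dc_j\tau^j$ and $x\in\R^d$, define
\[
\Lambda_x(\pi)=c_0+\sqrt d\,\sum_{j=1}^dc_jx_j .
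\]
This is linear in $\pi$ and affine in $x$, and $\Lambda_{y(\tau)}(\pi)=\pi(\tau)$. Call $\pi$ \emph{normalized} if its coefficient vector has Euclidean norm $d^{-1/2}$. In that case $x\mapsto\Lambda_x(\pi)$ is $1$-Lipschitz.

The next construction adapts the classical theory of Gauss quadrature nodes~\cite{Sze}. It reflects the neighborliness of cyclic polytopes~\cite{Gale}.

\begin{proposition}[Disjoint attacks]\label{prop:moment}
For every $x\in\R^d$ there are nonconstant normalized polynomials $\pi_0,\dots,\pi_{k-1}$ of degree at most $d$ such that
\begin{enumerate}
\item[(i)] $\Lambda_x(\pi_i)\ge0$ for all $i$;
\item[(ii)] for all $\tau\in[0,1]$ outside a set of length at most $12d\,\alpha^{1/d}$, at most one index $i$ has $\pi_i(\tau)>-2\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $s=k-1$, so that $2s-1\le d$. If some nonzero polynomial $v$ of degree at most $s-1$ has $\Lambda_x(v^2)\le0$, take $\pi_i=-v^2$ for all $i$. Such a $v$ is nonconstant, since $\Lambda_x(1)=1$.

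Otherwise $(v,v')\mapsto\Lambda_x(vv')$ is an inner product on the polynomials of degree at most $s-1$. So there is a monic $\omega$ of degree $s$ with $\Lambda_x(\omega v)=0$ for all such $v$. We claim that $\omega$ has $s$ distinct real roots. If not, let $v$ be the monic polynomial with a simple root at each sign change of $\omega$ and no other roots. Then $\deg v\le s-1$, and $\omega v$ is nonzero and nonnegative on $\R$. It is thus a sum of squares of polynomials of degree at most $s-1$. This gives $\Lambda_x(\omega v)>0$, a contradiction.

Let $\tau_1<\dots<\tau_s$ be the roots, and define
\[
\pi_0=\frac{-\omega^2}{\tau-\tau_1},\qquad
\pi_s=\frac{\omega^2}{\tau-\tau_s},
\]
\[
\pi_i=\frac{-\omega^2}{(\tau-\tau_i)(\tau-\tau_{i+1})}\qquad(0<i<s).
\]
Each is $\omega$ times a polynomial of degree at most $s-1$, so $\Lambda_x(\pi_i)=0$. The sets $\{\pi_i>0\}$ are the $s+1$ open intervals into which the roots divide $\R$.

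In both cases, normalize by positive factors. Then (i) holds, the sets $\{\pi_i>0\}$ are pairwise disjoint, and the polynomials together have at most $s\le d$ distinct complex roots.

Put $u=6\alpha^{1/d}$. If $u>1$, then (ii) is vacuous. Otherwise discard the points of $[0,1]$ within distance $u$ of a root. They have total length at most $2du$. For each remaining $\tau$ and each root $z$,
\[
1+|z|\le2+|\tau-z|\le3|\tau-z|/u .
\]
Write $\pi_i=a\prod_j(\tau-z_j)$. The sum of the absolute values of its coefficients is at most $|a|\prod_j(1+|z_j|)$. Therefore
\[
d^{-1/2}\le(3/u)^d\,|\pi_i(\tau)|,
\]
and $|\pi_i(\tau)|\ge2^dd^{-1/2}\alpha\ge2\alpha$. So $\pi_i(\tau)>-2\alpha$ forces $\pi_i(\tau)>0$, which holds for at most one $i$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold, even for affine constraints and strategic populations.
\begin{enumerate}
\item[(i)] If $\kappa\le k$, then $\TT(\kappa,\alpha)\ge\alpha^{-1/d}/(24d)-1$.
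\item[(ii)] If $\alpha\le1/(5d)$, then
\[
\TT(\kappa,\alpha)\ge\tfrac12\exp\Big(\tfrac18\big\lfloor d/\lceil4\kappa\rceil\big\rfloor\Big)-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Y=y(\tau)$ with $\tau$ uniform on $[0,1]$. Given $x$, take the polynomials of Proposition~\ref{prop:moment}. Let $Q_x$ choose an index $i$ uniformly and return the scenario
\[
\xi(u)=2\alpha+\Lambda_u(\pi_i).
\]
Then $\xi(x)\ge2\alpha$ and $\xi(Y)=2\alpha+\pi_i(\tau)$. Except with probability $12d\,\alpha^{1/d}$ over $\tau$, we have $Q_x\{\xi(Y)>0\}\le1/k\le1/\kappa$. Apply Proposition~\ref{prop:hide}.

(ii) Let $b=\lceil4\kappa\rceil$ and $n=\lfloor d/b\rfloor$. We may assume $n\ge1$. Split the first $nb$ coordinates into $n$ blocks of size $b$. Choose one coordinate in each block, uniformly and independently. Let $Y$ equal $n^{-1/2}$ in the chosen coordinates and zero elsewhere. Given $x$, put $I=\{i\le nb:x_i>\alpha\}$.

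If $|I|\ge nb/4$, let $Q_x$ be uniform on the scenarios $u\mapsto u_i$ with $i\in I$. Condition (a) holds, and $Q_x\{\xi(Y)>0\}\le n/|I|\le1/\kappa$ for every value of $Y$.

If $|I|<nb/4$, let $Q_x$ be the point mass at
\[
\xi(u)=\frac1{\sqrt{nb}}\Big(\frac{\sqrt n}2-\sum_{i\le nb,\ i\notin I}u_i\Big).
\]
This function is $1$-Lipschitz, and
\[
\xi(x)\ge\frac1{2\sqrt b}-\sqrt{nb}\,\alpha\ge\frac3{10\sqrt d}>\alpha .
\]
We have $\xi(Y)>0$ only if more than $n/2$ chosen coordinates lie in $I$. Their expected number is $|I|/b<n/4$, so Hoeffding's inequality bounds this probability by $e^{-n/8}$. Apply Proposition~\ref{prop:hide} with $\theta=e^{-n/8}$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}[Exact risk threshold]\label{thm:main}
Fix $d\ge1$, $\varepsilon\in(0,1)$ and $1<\kappa<1/\varepsilon$. Then
\[
\lim_{\alpha\to0}\frac{\ln(1+\TT(\kappa,\alpha))}{\ln(1/\alpha)}=0
\quad\Longleftrightarrow\quad
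\kappa>\lceil d/2\rceil+1 .
\]
For $\kappa\le\lceil d/2\rceil+1$, every limit point of this ratio lies in $[1/d,\,12d/\kappa]$.
\end{theorem}

\begin{proof}
If $\kappa>k$, choose $J$ with $\kappa>(1+1/J)k$ and use Theorem~\ref{thm:upper}(i). If $\kappa\le k$, use Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}(iii).
\end{proof}

Three further conclusions follow. First, the constant $1/k$ in Theorem~\ref{thm:center} is optimal. A fixed depth $p>1/k$ with $\delta=e^{-o(L)}$ would, by Proposition~\ref{prop:scheme}, contradict Theorem~\ref{thm:lower}(i) at $\kappa=k$.

Second, let $d$ grow, with $\kappa\le d$ and $d^{-O(1)}\le\alpha\le1/(5d)$. Theorems~\ref{thm:lower}(ii) and~\ref{thm:upper}(iii) give
\[
\Omega(d/\kappa)-O(1)\le\ln(1+\TT(\kappa,\alpha))\le O\big((d/\kappa)\ln d\big).
\]

Third, the lower bounds allow a constant cost. Every feasible point is then a performative solution in the sense of~\cite{ZH}, so the bounds persist when an equilibrium is known to exist.

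\section{Case Study: Guardrails and Unreliable Cuts}

\subsection{Linear Guardrails}

The guardrail in~\cite{ZH} has weights $w$, cost $\frac12\|w\|^2$, and the margin constraint $1-l\langle w,e\rangle\le0$ for a prompt with embedding $e$ and label $l\in\{-1,1\}$. Restrict the weights to $w=(x,1)$ with $x\in B$. A malicious prompt with $l=-1$ and $e=(a,b-1)$ has constraint value $\langle a,x\rangle+b$. A benign prompt with $l=1$ and $e=(0,2)$ has constraint value $-1$.

Every scenario of Section~IV is therefore a labeled embedding, and a menu is the set of rewrites available to one user. Theorems~\ref{thm:upper}--\ref{thm:main} apply to guardrails with $d$ free weights, embeddings with $\|a\|\le1$, and unknown menus. For example, take $d=4096$, $\varepsilon<1/2$ and $\alpha\le1/(5d)$. By Theorem~\ref{thm:lower}(ii), a guarantee of risk $2\varepsilon$ against every such population requires more than $10^{27}$ deployments. A practical guarantee of this kind needs further assumptions, such as a model of the attackers or a coarser tolerance.

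\subsection{Convex Search with an Unreliable Separation Oracle}

An unknown compact convex set $K\subseteq2B$ contains a ball of radius $r$. The search ends when a point of $K$ is queried. For a query $x\notin K$, an oracle returns a closed halfspace containing $x$. Conditionally on the past, this halfspace meets $K$ with probability at most $q$, and it is otherwise arbitrary. For $d=1$ this is noisy binary search, whose critical error rate is $1/2$~\cite{FRPU}.

\begin{theorem}[Critical error rate]\label{thm:oracle}
Fix $d$ and $q$, and let $r\to0$. If $q<1/k$, then $r^{-o(1)}$ queries find a point of $K$ with probability at least $2/3$. If $q\ge1/k$, then $\Omega(r^{-1/d})$ queries are necessary.
\end{theorem}

\begin{proof}
Let $q<1/k$ and $L=d\ln(2/r)$. Choose $J$ in Theorem~\ref{thm:center} so that $p>q$, and put $q'=(p+q)/2$. Start from $S_0=2B$. In each round, query a deep point of $S_t$ a total of $N$ times, and remove the points that lie in more than $q'N$ of the returned halfspaces. As in Proposition~\ref{prop:scheme}, this removes at least a fraction $(p-q')\delta$ of the volume. Unless the search ends, the volume falls below $\vol(rB)$ within $T=O(L/\delta)$ rounds. By the Azuma--Hoeffding inequality, some $N=O(\ln T)$ ensures, with probability at least $2/3$, that in every round at most $q'N$ halfspaces meet $K$. No point of $K$ is then removed, so the search must end. It uses at most $TN=r^{-o(1)}$ queries.

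Let $q\ge1/k$. Take $K=y(\tau)+rB$ with $\tau$ uniform on $[0,1]$, and use Proposition~\ref{prop:moment} with $\alpha=r$. If $\tau$ is outside the exceptional set of the query $x$, return $\{u:\Lambda_u(\pi_i)\ge0\}$ for a uniform index $i$. All $k$ of these halfspaces contain $x$, and at most one meets $K$. So the answer is admissible, and $x\notin K$. If $\tau$ is exceptional, answer correctly. Until its first exceptional query, the search coincides with a run that is independent of $\tau$. Hence $T$ queries succeed with probability at most $12dT\,r^{1/d}$.
\end{proof}

In the plane, every error rate below $1/2$ is thus tolerable, although centerpoints only handle rates below $1/3$.

\section{Conclusions}

Against unknown best-responding attackers, a convex chance-constrained problem in $d$ variables can be solved in subpolynomially many deployments exactly when its risk level may be inflated by more than $\lceil d/2\rceil+1$. The upper bound comes from nested crossing simplices, and the lower bound from the moment curve. The results count deployments and samples. We do not claim that the elimination scheme is computationally efficient, and the constant in Theorem~\ref{thm:upper}(i) grows with $d$ and $J$. It remains open whether polylogarithmically many deployments suffice for $\lceil d/2\rceil+1<\kappa\le d+1$, and what the exact exponent of $1/\alpha$ is below the threshold.

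\begin{thebibliography}{99}
\bibitem{ZH} Q. Zhu and Z. Han, ``Performative scenario optimization,'' arXiv:2603.29982, 2026.
\bibitem{CC} G. C. Calafiore and M. C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{LA} J. Luedtke and S. Ahmed, ``A sample approximation approach for optimization with probabilistic constraints,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{CG} M. C. Campi and S. Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol. 148, 2011.
\bibitem{PZMH} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt, ``Performative prediction,'' in \emph{Proc. ICML}, 2020.
\bibitem{MD} A. Mahrous and R. Di Pietro, ``Conformal prediction at performative equilibrium: The price of performativity,'' arXiv:2611.05277, 2026.
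\bibitem{Ana} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan, ``On the computational complexity of performative prediction,'' arXiv:2601.20180, 2026.
\bibitem{FP1} G. Farina and J. C. Perdomo, ``The stability of online algorithms in performative prediction,'' arXiv:2602.24207, 2026.
\bibitem{FP2} G. Farina and J. C. Perdomo, ``Stabilizing performative feedback loops with minimal model deployments,'' arXiv:2609.14065, 2026.
\bibitem{MHS} O. Montasser, S. Hanneke, and N. Srebro, ``Adversarially robust learning with unknown perturbation sets,'' in \emph{Proc. COLT}, 2021.
\bibitem{SBM} H. Shao, A. Blum, and O. Montasser, ``Strategic classification under unknown personalized manipulation,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{EK} E. Emamjomeh-Zadeh and D. Kempe, ``A general framework for robust interactive learning,'' arXiv:1710.05422, 2017.
\bibitem{Rado} R. Rado, ``A theorem on general measure,'' \emph{J. London Math. Soc.}, vol. 21, 1946.
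\bibitem{HMPW} M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters, ``Strategic classification,'' in \emph{Proc. ITCS}, 2016.
\bibitem{Wolff} T. Wolff, ``An improved bound for Kakeya type maximal functions,'' \emph{Rev. Mat. Iberoam.}, vol. 11, 1995.
\bibitem{Gru} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\bibitem{vK} E. R. van Kampen, ``Komplexe in euklidischen R\"aumen,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 9, 1933.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{BFL} I. B\'ar\'any, Z. F\"uredi, and L. Lov\'asz, ``On the number of halving planes,'' \emph{Combinatorica}, vol. 10, 1990.
\bibitem{Pach} J. Pach, ``A Tverberg-type result on multicolored simplices,'' \emph{Comput. Geom.}, vol. 10, 1998.
\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.
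\bibitem{Gale} D. Gale, ``Neighborly and cyclic polytopes,'' in \emph{Proc. Sympos. Pure Math.}, vol. 7, 1963.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\end{thebibliography}

\end{document}
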